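# Testing Skeptical Experts with a Fair Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar, Pomatto and Sandroni show that an uninformed expert who may announce any finitely additive measure can manipulate every test that controls for type-I error. They conclude that falsification requires induction. We show that their theorem fails if the tester may draw her test at random. We construct a lottery over tests, each of which rejects in finite time and controls for type-I error under every finitely additive measure. For any finitely supported strategy of the expert there are data, fixed independently of the draw, on which his chance of passing is exponentially small in the length of the data. This rate is best possible: against any such lottery, he can make the exponent as small as he likes. We also compute the exact power of every randomizing device for tests that reject in finite time, and we examine richer strategies for the expert.

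## 1 Introduction

Auditors and examiners seldom reveal in advance which check they will run. Often they choose it by lot. In this paper we ask what this practice contributes to the falsification of claims made by a strategic expert, and whether it can do the work that has been assigned to induction.

Hume doubted that any number of white swans could support the claim that all swans are white. Popper replied that science needs only to refute claims, and can leave Hume's doubt unresolved. Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, challenge this reply with an incentive argument. An expert, Bob, announces a finitely additive measure over infinite sequences of outcomes. A tester, Alice, applies a test that an honest expert expects to pass. If Bob may share Hume's doubt, then he can randomize among finitely many announcements so that he is likely to pass whatever happens. If he must accept induction, then Alice can discredit him.

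In that argument Bob randomizes and Alice does not. We let Alice commit to a lottery over tests, which is resolved after Bob speaks and before any data arrive. Every test in the lottery must meet the standard of APS: each honest expert, skeptical or not, expects to pass it. Bob could therefore manipulate any one of these tests if he knew it in advance.

Our main result is that he may be unable to manipulate the lottery. With a sequence of fair coin tosses, Alice can ensure that every finitely supported strategy is rejected, with probability arbitrarily close to one, on some finite history. The history does not depend on her tosses, and Bob's announcements are unrestricted.

We then determine how far this conclusion goes for tests that reject in finite time. Bob's chance of surviving $t$ periods can be made exponentially small in $t$, but he can always make the exponent as small as he likes. So a coin gives refutation with near certainty, while induction gives refutation with certainty. We also show that the power of a randomizing device depends only on the total mass of its atoms. The theorem of APS extends to purely atomic devices and to no others.

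If Alice may observe the entire sequence of outcomes, then a coin achieves more than induction does. She can have zero type-I error and reject Bob with probability one on all but a meager set of sequences.

Two qualifications apply. First, type-I error is controlled test by test. Under finite additivity this differs from averaging the verdicts first and computing the error afterwards, and our constructions depend on the difference. Second, Alice's lottery is continuous, whereas APS give Bob finite lotteries. Our tests also defeat every regular Borel lottery of Bob's. For arbitrary countably additive lotteries we prove a consistency result: the usual axioms of set theory are compatible with a random test, on a more general device, that defeats all of them.

Section 1.1 discusses earlier work and section 2 describes the model. Section 3 contains the main results. Section 4 considers infinite data and richer strategies, and section 5 concludes. The coin test and all proofs are in the Appendices.

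### 1.1 Related Literature

The manipulation of empirical tests has been studied since Foster and Vohra (1998) and Sandroni (2003). For $\sigma$-additive announcements, Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct non-manipulable tests. The latter test rejects any strategy outside a meager set of paths. Pomatto (2021) characterizes the restrictions on announcements under which forecasters can be screened.

The closest results are the impossibility theorems for finitely additive announcements in APS (see also Al-Najjar, Pomatto and Sandroni (2014)) and in Pomatto, Al-Najjar and Sandroni (2014). The last paper also shows that rejection outside a meager set remains impossible when opinions must have the Blackwell–Dubins merging property. These results concern a single test.

Lotteries over tests appear in Olszewski and Sandroni (2009, section 4.2), and we use their criterion for manipulation. They find that randomizing among prequential tests does not prevent manipulation in the $\sigma$-additive model.

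It is well known that Fubini's theorem fails under finite additivity. Flesch, Vermeulen and Zseleva (2017) study the consequences for zero-sum games. The events used in our coin test are a variant of the family with which Solecki (2000) studied the failure of Fatou's lemma for filters. Section 4 uses the classical fact that a null set can have a meager complement, and results on medial limits due to Mokobodzki (see Meyer (1973)) and Larson (2009). Our contribution is to turn such failures into tests that are valid for all finitely additive measures at once, and to find the limits of these tests.

## 2 Basic Concepts

### 2.1 Setup

Let $X=\{0,1\}^\infty$ be the set of *paths*, with the product topology. The *cylinder* $\omega^t$ of length $t$ consists of the paths that agree with $\omega$ for $t$ periods. Fix a $\sigma$-algebra $\Sigma$ containing the cylinders, and let $\Delta$ be the set of finitely additive probabilities on $\Sigma$. Bob announces an element of $\Delta$ in period 0. The term *probability space* always refers to a countably additive probability.

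### 2.2 Induction

APS show that a measure that is inductive in their sense satisfies $P(\omega^t)\to P(\{\omega\})$ for every path $\omega$. Read 1 as a white swan, and let $B_n$ be the cylinder in which $n$ white swans are followed by a black one. An inductive $P$ gives small probability to $\bigcup_{n\ge n_P}B_n$ for some $n_P$. The test of APS rejects $P$ on this event.

A skeptic may give probability one to $\bigcup_{n\geq k}B_n$ for every $k$, so that test is not fair to him. We allow all measures in $\Delta$ throughout.

### 2.3 Empirical tests

**Definition 1** A *test* assigns a rejection set $R^P\in\Sigma$ to each $P\in\Delta$. It is a *rejection test* if each $R^P$ is a union of cylinders. It has *level* $\epsilon$ if $P(R^P)\le\epsilon$ for every $P\in\Delta$.

In the terminology of APS, a test of level $\epsilon$ $\Delta$-controls for type-I error with probability $1-\epsilon$.

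**Definition 2** A *random test* consists of a probability space $(\Theta,\nu)$, called the *device*, and a test $(R^P_\theta)_{P\in\Delta}$ for each $\theta\in\Theta$, such that $\{\theta:\omega\in R^P_\theta\}$ is measurable for all $P$ and $\omega$. It has *level* $\epsilon$ if
$$P(R^P_\theta)\le\epsilon\quad\text{for every }P\in\Delta\text{ and every }\theta\in\Theta. \tag{1}$$
It is a *random rejection test* if each of its tests is a rejection test and $\{\theta:C\subseteq R^P_\theta\}$ is measurable for every $P$ and every cylinder $C$.

The *fair coin* is the device $\{0,1\}^\infty$ with independent uniform coordinates.

Bob knows the random test when he speaks, but he does not know $\theta$. Alice may publish $\theta$ immediately afterwards. By (1), an honest expert then expects to pass, whichever test was drawn.

### 2.4 Strategic forecasting

The probability that the announcement $P$ passes on the path $\omega$ is
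$$\pi(P,\omega)=\nu\{\theta:\omega\notin R^P_\theta\}.$$
For a random rejection test, the probability that $P$ *survives* the cylinder $C$ is
$$s(P,C)=\nu\{\theta:C\not\subseteq R^P_\theta\}.$$
Thus $\pi(P,\omega)\le s(P,C)$ whenever $\omega\in C$. As in APS, a *strategy* is a finitely supported probability $\zeta$ on $\Delta$. We write $\pi(\zeta,\omega)$ and $s(\zeta,C)$ for the averages under $\zeta$.

**Definition 3** The *value* of a random test is $\sup_\zeta\inf_\omega\pi(\zeta,\omega)$.

The value is the passing probability that an uninformed expert can guarantee. The worst path is chosen without knowledge of $\theta$. The manipulation theorem of APS says that a deterministic test of level $\epsilon$ has value at least $1-\epsilon$.

One could replace (1) by the requirement $\int\pi(P,\omega)\,dP(\omega)\ge1-\epsilon$, which averages over $\theta$ first. The theorem of APS would then continue to hold (Lemma 2 below). For $\sigma$-additive $P$ and jointly measurable tests, (1) implies this requirement by Fubini's theorem. For finitely additive $P$ it does not.

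## 3 Randomization and falsification

**Theorem 1** *Fix $\epsilon\in(0,1)$. There is a random rejection test of level $\epsilon$, with the fair coin as its device, that has the following property. For every strategy $\zeta$ there is $\gamma>0$ such that, for all sufficiently large $t$, some cylinder $C$ of length $t$ satisfies*
$$s(\zeta,C)\le 2^{-\gamma t}.$$
*In particular, this random test has value $0$.*

**Theorem 2** *Consider any random rejection test of level $\epsilon<1$, on any device. For all $\gamma,\delta>0$ there is a strategy $\zeta$ such that every cylinder $C$, of any length $t\ge1$, satisfies*
$$s(\zeta,C)\ge(1-\epsilon-\delta)\,2^{-\gamma t}.$$

Theorem 1 gives a lottery of value $0$ over tests that each have value at least $1-\epsilon$. Since a dense set meets every cylinder, the value is also $0$ in the simplified model of APS, where paths lie in a countable dense set.

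Theorem 2 shows that Theorem 1 cannot be improved to a faster than exponential rate, or to an exponent that is the same for all strategies. It also identifies what remains of the argument for induction. APS call a test non-manipulable if every strategy is rejected with probability exactly one on some cylinder. When announcements are unrestricted, no random rejection test of level $\epsilon<1$ has this property.

The idea behind Theorem 1 is as follows. Alice reads certain finite histories as lists of binary strings. Let $G_\theta$ be the event that the data form a list and that one of its entries is an initial segment of her tosses $\theta$. Any finitely many of these events can occur together. Yet a given list with a few long entries is very unlikely to match her tosses.

Given $P$, Alice looks for a finite set $F$ of toss sequences that nearly minimizes the probability of $H^P=\bigcap_{\theta'\in F}G_{\theta'}$. Adding one more sequence cannot lower this probability by much. Hence $H^P\setminus G_\theta$ is unlikely under $P$ for every $\theta$, and she may reject on it. A strategy produces only finitely many sets $F$. If the data list long initial segments of all their members and nothing else, then Bob is rejected unless the coin reproduces one of the entries.

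Theorem 2 rests on sampling. If survival probabilities may be overstated by a factor $2^{\gamma t}$ and a small additive error, then finitely many draws of $\theta$ can represent the lottery on all cylinders at once. Finite averages commute with finitely additive integrals, so the minmax argument of APS applies.

The next result measures the power of an arbitrary device.

**Theorem 3** *Fix $\epsilon\in(0,1)$ and a device whose atoms have total mass $a$. The infimum of the values of random rejection tests of level $\epsilon$ on this device is $a(1-\epsilon)$.*

So the guarantee $1-\epsilon$ of APS holds for all random rejection tests on a device if and only if the device is purely atomic.

## 4 Category tests and richer strategies

We now allow Bob to randomize over infinitely many announcements. Give $\Delta$ the weak* topology, the coarsest one in which $P\mapsto P(E)$ is continuous for every $E\in\Sigma$. This makes $\Delta$ a compact Hausdorff space, and we use the usual notion of a mixed strategy on such a space.

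**Definition 4** A *regular lottery* is a countably additive Borel probability on $\Delta$ that is inner regular with respect to compact sets.

Every lottery with finite or countable support is regular.

**Proposition 1** *For the random test of Theorem 1 and every regular lottery $\zeta$, we have $\inf_C\int s(P,C)\,d\zeta(P)=0$, where $C$ ranges over cylinders.*

Recall that a set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager.

**Theorem 4** *There is a random test of level $0$, with the fair coin as its device and with verdicts that depend on the entire path, that has the following property. For every regular lottery $\zeta$ there is a comeager set of paths $\omega$ at which $\pi(P,\omega)=0$ for $\zeta$-almost every $P$.*

This is the conclusion that Olszewski and Sandroni (2009) obtain under $\sigma$-additivity. No deterministic test of level $\epsilon<1$ attains it, even if Bob must be inductive. The reason is that some inductive measure gives probability zero to every meager event (see Pomatto, Al-Najjar and Sandroni (2014, Theorem 4)).

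The rejection sets in Theorem 4 again have the form $H^P\setminus G_\theta$. Now $G_\theta$ is the event that the frequency with which the data match Alice's tosses fails to converge to $1/2$.

Regularity matters for this test. Suppose Bob tosses a sequence $\theta'$ of his own. Every $P$ with $P(G_{\theta'})=0$ has $P(H^P)=0$. By Lemma 2, he therefore has a strategy $\zeta_{\theta'}$ that is likely to pass on every path outside $G_{\theta'}$. Any given path lies outside $G_{\theta'}$ almost surely.

One might hope to restore the theorem of APS by allowing all such lotteries. Our last result shows that no theorem of that kind can be proved from the usual axioms of set theory (ZFC), provided they are consistent.

A *bounded family* on a probability space $(Z,\sigma)$ is a uniformly bounded collection of functions $g_z:\mathbb N\to\mathbb R$ such that $z\mapsto g_z(n)$ is measurable for each $n$. Its *mean* is $\bar g(n)=\int g_z(n)\,d\sigma$. For a finitely additive measure $M$ on $\mathbb N$ we write $M(g)=\int g\,dM$.

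**Definition 5** A *medial limit* is a finitely additive probability $M$ on all subsets of $\mathbb N$ that vanishes on finite sets and has the following property. For every bounded family, $z\mapsto M(g_z)$ is measurable for the completion of $\sigma$, and its integral is $M(\bar g)$.

Medial limits exist under the continuum hypothesis (Meyer (1973)). Their nonexistence is also consistent relative to ZFC (Larson (2009)).

**Theorem 5** *The following statements are equivalent.*

*(i) There is no medial limit.*

*(ii) For all $\epsilon,\eta\in(0,1)$ there is a random rejection test of level $\epsilon$, on some device, such that every $P\in\Delta$ has a date $n_P$ with $s(P,B_n)\le\eta$ for all $n\ge n_P$.*

Statement (ii) says that a randomized form of the APS test, which rejects after a late black swan, can be made fair to every skeptic. By Theorem 5, this statement is independent of ZFC.

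A *general lottery* is a probability space $(Z,\sigma)$ together with an arbitrary assignment of strategies $z\mapsto\zeta_z$. It *guarantees* $p$ if, for every $\omega$, the function $z\mapsto\pi(\zeta_z,\omega)$ is bounded below by a measurable function with integral at least $p$.

**Corollary 1** *Suppose there is no medial limit. For all $\epsilon,\eta\in(0,1)$ there is a random rejection test of level $\epsilon$ against which no general lottery guarantees more than $\eta$.*

The main step in the proof of Theorem 5 extracts from Bob's belief about the date of the black swan a part that commutes with every lottery. If this part is not zero, it is a multiple of a medial limit. If it is zero, Alice can draw a set of dates that is likely to contain any given late date, although Bob regards every realization of the set as unlikely.

We do not know whether the conclusion of Corollary 1 can be proved in ZFC by some other test. None of our other results assumes anything beyond ZFC.

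## 5 Conclusion

The incentive argument for induction depends on the expert knowing the test, or on its being drawn by a purely atomic device. When type-I error is controlled test by test, a fair coin lets the tester discredit any finite or regular lottery over announcements with probability arbitrarily close to one. She need not restrict what the expert may believe. What induction adds, for tests that reject in finite time, is the possibility of rejection with certainty on a finite history.

## 6 Appendix: Example

We construct the test of Theorem 1. Call a map on $\Delta$ *essentially countable* if every regular lottery gives probability one to a countable union of Borel sets on each of which the map is constant.

**Lemma 1** *Let $\mathcal G\subseteq\Sigma$ be nonempty and closed under finite intersections, and let $\epsilon>0$. There is an essentially countable map $P\mapsto H^P\in\mathcal G$ such that $P(H^P\setminus G)\le\epsilon$ for all $P\in\Delta$ and $G\in\mathcal G$.*

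**Proof.** Well-order $\mathcal G$, and order the pairs $i=(j,G)$, with $j\in\{1,2,\dots\}$ and $G\in\mathcal G$, lexicographically. The sets $W_i=\{P:P(G)<j\epsilon\}$ are open and cover $\Delta$. Given $P$, let $(j,H^P)$ be the first index $i$ with $P\in W_i$. Since $j$ is minimal, every member of $\mathcal G$ has $P$-probability at least $(j-1)\epsilon$. Hence, for $G\in\mathcal G$,
$$P(H^P\setminus G)=P(H^P)-P(H^P\cap G)<j\epsilon-(j-1)\epsilon=\epsilon.$$

The map is constant on each of the disjoint Borel sets $D_i=W_i\setminus\bigcup_{i'<i}W_{i'}$. Let $\zeta$ be regular, and let $D$ be the union of the countably many $D_i$ with positive probability. Suppose $\zeta(D)<1$, and take a compact $K$ disjoint from $D$ with $\zeta(K)>0$.

Finitely many $W_i$ cover $K$, so there is a first $i$ with $\zeta(K\cap W_i)>0$. Each compact subset of $K\cap\bigcup_{i'<i}W_{i'}$ is covered by finitely many null sets $K\cap W_{i'}$. By regularity, $K\cap\bigcup_{i'<i}W_{i'}$ is null. Thus $\zeta(K\cap D_i)>0$, which contradicts $K\cap D=\emptyset$. ∎

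For $\ell,m\ge1$, a *list* with entries $x_1,\dots,x_m\in\{0,1\}^\ell$ is the cylinder of paths that begin with
$$\underbrace{1\cdots1}_{\ell}\,0\,\underbrace{1\cdots1}_{m}\,0\;x_1x_2\cdots x_m .$$
Entries may repeat. Distinct lists are disjoint.

For $\theta\in\{0,1\}^\infty$, let $G_\theta$ be the union of the lists in which some entry is an initial segment of $\theta$. Let $\mathcal G$ consist of the sets $G_F=\bigcap_{\theta\in F}G_\theta$ with $F$ finite and nonempty. Take $H^P$ from Lemma 1 and define the *coin test* by
$$R^P_\theta=H^P\setminus G_\theta. \tag{2}$$

By Lemma 1, the coin test has level $\epsilon$. Each $R^P_\theta$ is a union of lists, and whether it contains a given list depends on finitely many tosses. By compactness, a cylinder is contained in $R^P_\theta$ exactly when it is covered by finitely many lists contained in $R^P_\theta$. This is a measurable condition on $\theta$, so (2) is a random rejection test.

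## 7 Appendix: Proofs

**Proof of Theorem 1 and Proposition 1.** Let $F$ be a set of $m\geq1$ toss sequences. Let $C_\ell(F)$ be a list whose $m$ entries are their initial segments of length $\ell$. Then $C_\ell(F)\subseteq G_F$, and $C_\ell(F)$ is disjoint from $G_\theta$ unless the first $\ell$ tosses of $\theta$ form one of the entries. Therefore
$$s(P,C_\ell(F))\le m2^{-\ell}\quad\text{whenever }G_F\subseteq H^P. \tag{3}$$

Given a strategy $\zeta$, choose a finite $F$ with $G_F\subseteq H^P$ for all $P$ in its support. The list $C_\ell(F)$ has length $(m+1)\ell+m+2$. For large $t$, let $\ell=\lfloor(t-m-2)/(m+1)\rfloor$, and let $C$ be a cylinder of length $t$ inside $C_\ell(F)$. By (3), $s(\zeta,C)\le m2^{-\ell}$. This proves Theorem 1 with any positive $\gamma<1/(m+1)$.

Now let $\zeta$ be regular and let $\eta>0$. Since $s(P,C)$ depends on $P$ only through $H^P$, essential countability makes it measurable for the completion of $\zeta$. It also gives a set of probability at least $1-\eta$ on which $H^P$ takes finitely many values. Choose $F$ so that $G_F$ is contained in all these values. By (3),
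$$\int s(P,C_\ell(F))\,d\zeta\le\eta+m2^{-\ell}.$$
Let $\ell\to\infty$ and then $\eta\to0$. ∎

The next lemma is the minmax argument of APS, stated for fractional payoffs.

**Lemma 2** *For each finitely additive probability $P$ on a measurable space $Y$, let $f_P:Y\to[0,1]$ be measurable with $\int f_P\,dP\ge v$. For every $\delta>0$ there is a finitely supported probability $\zeta$ with $\sum_P\zeta(P)f_P(y)\ge v-\delta$ for all $y\in Y$.*

**Proof.** Work in the space of bounded measurable functions with the supremum norm. If the conclusion fails, then the convex hull of the functions $f_P$ is disjoint from the open convex set $O=\{g:\inf g>v-\delta\}$. So there is a nonzero continuous linear functional $Q$ with $Q(f_P)\le Q(g)$ for all $P$ and all $g\in O$.

The set $O$ is closed under adding nonnegative functions, so $Q$ is positive. After normalization, $Q$ is integration against a finitely additive probability. Taking $g$ constant gives $Q(f_Q)\le v-\delta$, a contradiction. ∎

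**Proof of Theorem 2.** Define the Borel function
$$f_P(\omega)=\min\Big\{1,\ \inf_{t\ge1}2^{\gamma t}s(P,\omega^t)\Big\}.$$
By Lemma 2, it suffices to prove $\int f_P\,dP\ge1-\epsilon$ for each $P$.

Fix $P$ and $\eta>0$, and take an integer $N$ with $\gamma\eta N\ge3$. Draw $\theta_1,\dots,\theta_N$ independently from $\nu$. For a cylinder $C$ of length $t\geq 1$, let $Y_C$ count the indices $i$ with $C\not\subseteq R^P_{\theta_i}$. This variable is binomial with parameters $N$ and $p=s(P,C)$.

Put $\lambda=2^{\gamma t}$. We have $E[\lambda^{Y_C}]\le e^{Np(\lambda-1)}$ and $\lambda-1\le\lambda\ln\lambda$. Markov's inequality then gives
$$\Pr\{Y_C\ge N(\lambda p+\eta)\}\le e^{Np(\lambda-1-\lambda\ln\lambda)}\lambda^{-N\eta}\le2^{-3t}.$$
There are $2^t$ cylinders of length $t$, and $\sum_{t\ge1}2^t2^{-3t}<1$. So some sample satisfies $Y_C/N\le2^{\gamma t}s(P,C)+\eta$ for all these cylinders simultaneously.

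Fix such a sample. If $\omega\notin R^P_{\theta_i}$, then $\omega^t\not\subseteq R^P_{\theta_i}$ for every $t$. Hence
$$\frac1N\sum_{i=1}^N\mathbf 1\{\omega\notin R^P_{\theta_i}\}\le f_P(\omega)+\eta\quad\text{for all }\omega.$$
Integrating this finite sum and using (1) gives $1-\epsilon\le\int f_P\,dP+\eta$. Let $\eta\to0$. ∎

**Proof of Theorem 3.** Partition $\Theta$ into at most countably many atoms $\Theta_k$, of masses $a_k$, and an atomless remainder.

Consider a random rejection test of level $\epsilon$. The set $R^P_\theta$ is determined by the countably many events $\{\theta:C\subseteq R^P_\theta\}$. So on $\Theta_k$ it is almost surely equal to a fixed set $R^P_k$, and $P(R^P_k)\le\epsilon$. The series $f_P=\sum_ka_k\mathbf 1_{X\setminus R^P_k}$ converges uniformly, so $\int f_P\,dP\ge a(1-\epsilon)$. Since $\pi(P,\cdot)\ge f_P$, Lemma 2 shows that the value is at least $a(1-\epsilon)$.

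For the reverse bound, fix $r\geq1$ and let $n=2^r$. When $\theta$ lies in one of the atoms, reject $P$ on $\lfloor\epsilon n\rfloor$ cylinders of length $r$ with the smallest $P$-probabilities, chosen independently of $\theta$. If $a<1$, the atomless remainder with its normalized measure carries a sequence of fair coin tosses. There, use the construction of section 6 with lists that start in period $r+1$. This defines a random rejection test of level $\epsilon$.

Given $\zeta$, averaging over the $n$ cylinders of length $r$ shows that one of them is rejected by the first rule with $\zeta$-probability at least $\lfloor\epsilon n\rfloor/n$. Continue that history with the list $C_\ell(F)$ from the proof of Theorem 1. On the resulting cylinder Bob passes with probability at most
$$a\big(1-\lfloor\epsilon n\rfloor/n\big)+(1-a)m2^{-\ell}.$$
Letting $\ell\to\infty$ shows that the value is at most $a(1-\lfloor\epsilon n\rfloor/n)$. Finally, let $r\to\infty$. ∎

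**Proof of Theorem 4.** Let $G_\theta$ be the set of paths $\omega$ for which $\frac1t|\{k\le t:\omega_k=\theta_k\}|$ does not converge to $1/2$. This condition is jointly Borel in $(\theta,\omega)$. Each $G_\theta$ is comeager, since it contains the dense $G_\delta$ set on which the frequency has upper limit one. For each $\omega$, the strong law of large numbers gives $\nu\{\theta:\omega\in G_\theta\}=0$.

For $k\ge1$, apply Lemma 1 to the family of comeager Borel sets with error $1/k$, and call the resulting map $H^P_k$. Put $H^P=\bigcap_kH^P_k$ and $R^P_\theta=H^P\setminus G_\theta$. Then $P(R^P_\theta)\le1/k$ for every $k$, so the level is $0$. Moreover, $\pi(P,\omega)=0$ for every $\omega\in H^P$.

Let $\zeta$ be regular. Outside a single $\zeta$-null set, each map $H^P_k$ takes countably many values. The intersection of all these values, over all $k$, is comeager. It is contained in $H^P$ for $\zeta$-almost every $P$. ∎

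For Theorem 5 we need lower integrals. If $\varphi$ is a bounded function on a probability space, let $\int_*\varphi$ be the supremum of the integrals of its bounded measurable minorants. The supremum is attained by the pointwise supremum of a maximizing sequence. We use three elementary facts.

**(a)** $\int_*(\varphi+\psi)\ge\int_*\varphi+\int_*\psi$.

**(b)** On a product space, $\int_*\varphi\,d(\sigma\times\tau)\le\int_*\big(\int_*\varphi\,d\tau\big)d\sigma$. To see this, apply Fubini's theorem to a measurable minorant.

**(c)** If $h_0$ is a minorant that attains $\int_*\varphi$ and $\rho>0$, then $\{\varphi\le h_0+\rho\}$ has outer measure one. Otherwise $h_0$ could be raised on a set of positive measure. With the trace $\sigma$-algebra and the outer measure, this set is a probability space on which measurable functions keep their distributions.

**Lemma 3** *Suppose there is no medial limit. Let $Q$ be a finite, nonnegative, finitely additive measure on all subsets of $\mathbb N$ that vanishes on finite sets, and let $\epsilon,\eta>0$. There are a probability space and sets $E_\theta\subseteq\mathbb N$ such that $Q(E_\theta)\le\epsilon$ for every $\theta$, and each event $\{\theta:n\in E_\theta\}$ is measurable with probability at least $1-\eta$.*

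**Proof.** A *weight* is a nonnegative bounded family $(w_u)$, on some probability space $(U,\tau)$, whose mean is identically $1$. For bounded $g:\mathbb N\to[0,\infty)$ define
$$q(g)=\inf_{w}\int_*Q(gw_u)\,d\tau(u),$$
where the infimum is over all weights. The constant weight shows that $0\le q(g)\le Q(g)$. Clearly $q$ is positively homogeneous.

*Step 1: $q$ is additive.* Fact (a) gives $q(g+g')\ge q(g)+q(g')$. For the converse, take weights $w$ and $w'$. On the product of their spaces define
$$w''_{u,u'}=\frac{gw_u+g'w'_{u'}}{g+g'},$$
with value $1$ where $g+g'=0$. This is a weight, and
$$Q\big((g+g')w''_{u,u'}\big)=Q(gw_u)+Q(g'w'_{u'}).$$
By (b), $q(g+g')\le\int_*Q(gw_u)+\int_*Q(g'w'_{u'})$. Taking infima proves additivity. Thus $q$ extends to a positive linear functional on bounded sequences, and it vanishes on indicators of finite sets.

*Step 2: one weight is nearly optimal for all $g$.* Fix $\rho>0$ and a weight $w$ with $\int_*Q(w_u)\,d\tau\le q(1)+\rho$. For $0\le g\le1$, fact (a) and Step 1 give
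$$\int_*Q(gw_u)\,d\tau\le q(1)+\rho-q(1-g)=q(g)+\rho. \tag{4}$$

*Step 3: $q(1)=0$.* Let $(g_z)$ be a bounded family on $(Z,\sigma)$ with values in $[1/2,1]$. Then $g_zw_u/\bar g$ is a weight on $Z\times U$. By (b) and (4),
$$q(\bar g)\le\int_*Q(g_zw_u)\,d(\sigma\times\tau)\le\int_*q(g_z)\,d\sigma+\rho .$$
Since $\rho$ is arbitrary, $q(\bar g)\le\int_*q(g_z)\,d\sigma$. Rescaling and adding constants extends this inequality to every bounded family.

Applied to $(-g_z)$, the inequality shows that the upper integral of $q(g_z)$ is at most $q(\bar g)$. So the upper and lower integrals both equal $q(\bar g)$, and $z\mapsto q(g_z)$ is measurable for the completion of $\sigma$. If $q(1)$ were positive, then $q/q(1)$ would be a medial limit. Hence $q(1)=0$.

*Step 4: the random set.* Given $\rho>0$, choose a weight with $\int_*Q(w_u)\,d\tau\le\rho$, and let $b$ be a bound on its values. By (c), after passing to a subset of outer measure one, there is a measurable $h$ with $Q(w_u)\le h(u)$ for every $u$ and $\int h\,d\tau\le2\rho$.

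Let $\theta=(u_1,\dots,u_N)$ consist of independent draws. Let $\hat w$ and $\hat h$ be the averages of the $w_{u_i}$ and of the $h(u_i)$. Put
$$E_\theta=\{n:\hat w(n)\ge1/2\}\ \text{ if }\hat h\le\epsilon/2,\qquad E_\theta=\emptyset\ \text{ otherwise.}$$
In the first case $Q(E_\theta)\le2Q(\hat w)\le2\hat h\le\epsilon$. By the inequalities of Markov and Chebyshev,
$$\Pr\{n\notin E_\theta\}\le\frac{4\rho}{\epsilon}+\frac{4b^2}{N}\quad\text{for every }n.$$
Choose $\rho$ small and then $N$ large. ∎

**Proof of Theorem 5 and Corollary 1.** Assume (i) and fix $P\in\Delta$. The formula
$$Q(E)=P\Big(\bigcup_{n\in E}B_n\Big)-\sum_{n\in E}P(B_n)$$
defines a nonnegative finitely additive measure on $\mathbb N$ that vanishes on finite sets. Take $E_\theta$ from Lemma 3 with parameters $\epsilon/2$ and $\eta$. Choose $n_P$ with $\sum_{n\ge n_P}P(B_n)\le\epsilon/2$, and let
$$R^P_\theta=\bigcup\{B_n:n\in E_\theta,\ n\ge n_P\}.$$
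Then $P(R^P_\theta)\le Q(E_\theta)+\epsilon/2\le\epsilon$, and $s(P,B_n)\le\eta$ for $n\ge n_P$. The events $\{\theta:C\subseteq R^P_\theta\}$ are measurable by compactness, as in section 6. The probability space depends on $P$, so we take the product of these spaces over $P\in\Delta$ as the device. This proves (ii).

Conversely, suppose that (ii) holds and that $M$ is a medial limit. Take the test in (ii) with $\epsilon=\eta=1/3$. Pick paths $\omega^{(n)}\in B_n$ and define $P(E)=M\{n:\omega^{(n)}\in E\}$. The bounded family $g_\theta(n)=\mathbf 1\{\omega^{(n)}\in R^P_\theta\}$ satisfies $M(g_\theta)=P(R^P_\theta)\le1/3$ for every $\theta$. Hence $M(\bar g)\le1/3$. But $\bar g(n)\ge2/3$ for $n\ge n_P$, so $M(\bar g)\ge2/3$, a contradiction.

For Corollary 1, take the test in (ii) and a general lottery that guarantees $p$. For each $n$ there is a measurable $h_n$ with $0\le h_n(z)\le\pi(\zeta_z,\omega^{(n)})$ and $\int h_n\,d\sigma\ge p$. Each $\zeta_z$ has finite support, so $\limsup_nh_n(z)\le\eta$ for every $z$. Fatou's lemma, applied to $1-h_n$, gives $p\le\eta$. ∎
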